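# Weight Flooring for the Modified Interactive Chebyshev Algorithm (MICA) in Convex and Nonconvex Multiobjective Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Luque, Ruiz and Steuer proved that, in convex multiobjective programming, a certain family of Tchebycheff weights yields only solutions that respect the decision maker's reservation levels, although the levels are not imposed as constraints. This is known to fail for nonconvex problems with three or more objectives. We give a rule, weight flooring, that provides the guarantee for any number $k\ge2$ of objectives and any compact criterion set. We assume that the reservation vector is feasible and strictly below the aspiration vector, and that all programs are solved exactly. The rule produces precisely the weights that can be guaranteed from the criterion vectors found so far. When repeated, it reaches each nondominated vector strictly between the reservation and aspiration vectors in an explicit finite number of rounds. For $k\ge3$, this number is worst-case optimal among deterministic procedures that have the same guarantee and see only the returned criterion vectors. For convex problems with nondegenerate auxiliary solutions, we replace the original sufficient condition by a necessary and sufficient one. We also prove that, without convexity, the original weights miss a reservation level by at most $k-2$ times its distance from the aspiration level, and that this constant is sharp.

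**Keywords:** multiobjective programming, interactive procedures, Tchebycheff method, reservation levels, nonconvex problems

## 1 Introduction

A decision maker (DM) with several conflicting objectives can seldom inspect all efficient solutions of a problem. Interactive procedures therefore show a few solutions at a time and use the DM's reactions to decide where to look next. Two reactions are easy to express: an aspiration level says what would be satisfying, and a reservation level says what must not be given up. A procedure that accepts both should return no solution that breaks a reservation level. It should also be able to reach the solutions that lie between the two levels.

One way to respect reservation levels is to change the program being solved. Michalowski and Szapiro (1992) and Reeves and MacLeod (1999) impose them as constraints, while Wierzbicki (1986) and Buchanan (1997) build them into the scalarizing function. The modified interactive Chebyshev algorithm (MICA) of Luque, Ruiz and Steuer (2010) takes another route. It keeps the sampling program of Steuer and Choo (1983), uses the aspiration vector as the reference point in the manner of Wierzbicki (1980), and acts only on the weights. The main theorem on MICA states that, for convex problems, its weights never lead to a violation.

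The nonconvex case was left open there. Luque (2015) proved the theorem for nonconvex problems with two objectives and gave a counterexample for more than two. To our knowledge, these are the strongest results on the question. They do not say which weights work in general, or how large a violation can be. Nor do they say whether all acceptable nondominated vectors can be reached, and Section 6 shows that MICA's weights can miss some even in a convex problem.

In this paper we keep the same sampling program and again act only on the weights. For compact criterion sets, feasible reservation levels and exact solutions, we obtain the following.

- We characterize the weights that can be guaranteed, without convexity and for any number of objectives. A formula moves any other weight vector to a nearest guaranteed one (Theorem 1).
- Repeating the formula reaches every nondominated vector strictly between the two levels, with no violation on the way. For three or more objectives, the number of rounds is worst-case optimal in the model of Definition 2 (Theorem 2).
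- All attainable targets on a geometric grid strictly between the levels can be met, without violations, by a number of probes of optimal order (Theorem 3).
- For convex problems with nondegenerate auxiliary solutions, the MICA theorem is sharpened to an equivalence (Theorem 4).
- The worst violation that MICA's own weights can cause is determined for every number of objectives. Luque's bi-objective theorem is the first case (Theorem 5).

Section 2 fixes notation, and Section 3 reviews the work on which we draw. Section 4 states the results. The algorithm is listed in Section 5 and illustrated in Section 6. Section 7 concludes, and the proofs are in the Appendix.

## 2 Formulation and Background Concepts

Consider the problem

$$\max\ f(x)=(f_1(x),\dots,f_k(x))\quad\text{subject to } x\in X, \tag{1}$$

with criterion set $Z=f(X)$. Vector inequalities are componentwise, and $<$ means strict inequality in every component. A vector $z\in Z$ is *nondominated* if no other $z'\in Z$ satisfies $z'\ge z$. We study a single iteration, with aspiration vector $q$ and reservation vector $\varepsilon<q$. The vector $\varepsilon$ is *feasible* if $z\ge\varepsilon$ for some $z\in Z$.

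For weights $\lambda>0$, the *sampling program* is

$$\operatorname{lex\,min}\ \Big(\alpha,\ -\sum_i f_i(x)\Big)\quad\text{subject to }\ \lambda_i(q_i-f_i(x))\le\alpha\ \ (i=1,\dots,k),\quad x\in X, \tag{2}$$

where $\alpha\in\mathbb R$. Solving it once is called a *probe*. For $r=1,\dots,k$, the *auxiliary program* $P_r$ is

$$\operatorname{lex\,max}\ \Big(f_r(x),\ \sum_i f_i(x)\Big)\quad\text{subject to }\ f_i(x)\ge\varepsilon_i\ \ (i\ne r),\quad x\in X. \tag{3}$$

Both programs return nondominated vectors. By a solution we always mean its criterion vector.

It is convenient to measure shortfalls from $q$ in units of $b=q-\varepsilon$. Put

$$y_i=(q_i-z_i)/b_i\qquad(i=1,\dots,k), \tag{4}$$

and let $Y$ be the image of $Z$. Smaller values are now better, $q$ becomes $\mathbf 0$, and $\varepsilon$ becomes $\mathbf 1=(1,\dots,1)$. We call $y$ *acceptable* if $y\le\mathbf 1$. Any compact set $Y$ comes from a problem (1): take $X=Y$ and $f_i(x)=q_i-b_ix_i$.

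The scale of $\lambda$ does not affect the solutions of (2). We therefore replace $\lambda$ by the multiple $w$ of $(\lambda_1b_1,\dots,\lambda_kb_k)$ that lies in

$$W=\{w\in\mathbb R^k\mid \min_i w_i=1\}.$$

Program (2) then minimizes over $Y$ first

$$s(w,y)=\max_i w_iy_i \tag{5}$$

and second $b\cdot y$. Likewise, $P_r$ minimizes first $y_r$ and second $b\cdot y$, subject to $y_i\le1$ for $i\ne r$. We write $a^r$ for the solution it returns. When $\varepsilon$ is feasible, all solutions of $P_r$ are acceptable, so adding unacceptable vectors to $Y$ does not change them.

The *T-vertex weight vector* of $u>\mathbf 0$ is the $w\in W$ with $w_i=(\max_ju_j)/u_i$. It satisfies

$$s(w,y)\le\max_j u_j\iff y\le u. \tag{6}$$

Problem (1) is *convex* if $X$ is convex and all $f_i$ are concave. In that case,

$$\text{for each } a\in\operatorname{conv}Y \text{ there is } y\in Y \text{ with } y\le a. \tag{7}$$

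## 3 Overview of Influencing Procedures

MICA first solves the auxiliary programs. It sets $\tilde a^r_i=a^r_i$ when $a^r_i>0$ and $\tilde a^r_i=\delta/b_i$ otherwise, where $0<\delta\le\min_ib_i$. Thus $\tilde a^r>\mathbf 0$ and $a^r\le\tilde a^r\le\mathbf 1$. Its weights are weighted harmonic means of those associated with the $\tilde a^r$. In our notation, they are the T-vertex weight vectors of

$$d=\sum_{r=1}^k\beta_r\tilde a^r,\qquad \beta\ge\mathbf 0,\quad\sum_r\beta_r=1. \tag{8}$$

The coefficients $\beta_r$ are those of equation (14) in Luque et al. (2010), and they range over the whole simplex. That paper proves that these weights yield acceptable solutions when (1) is convex. We have taken the reference point in (2) and the bound on $\delta$ in the forms that its proof uses.

Kaliszewski (2002, 2004) bounds the outcome of a Tchebycheff program by means of known feasible vectors, in order to avoid solving it. The underlying inequality is also used by Kalavadia et al. (2026) to select weights of large regret. It supplies the elementary sufficiency direction of Theorem 1(a), which we do not claim as new. Helfrich et al. (2023) describe the sets of weights that lead to each nondominated vector of a discrete problem. Our question is which weights can be trusted when most of $Y$ is still unknown.

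Three further ideas are borrowed. The iteration in Theorem 2 is a multiplicative relative of the method of centres of Huard (1967). The geometric grid in Theorem 3 comes from Papadimitriou and Yannakakis (2000). Enlarging a certified region through experiments made inside it is the principle of safe exploration, as in Sui et al. (2015).

## 4 Theoretical Foundations of the Algorithm

The following *conditions* are assumed throughout. Convexity is assumed only where stated.

1. $k\ge2$ and $Z$ is compact.
2. $\varepsilon$ is feasible and $q>\varepsilon$.
3. Programs (2) and (3) are solved to global optimality, with any remaining ties broken arbitrarily.

**Definition 1.** For a finite nonempty set $A\subset Y$ of acceptable vectors and $w\in W$, let

$$\tau_A(w)=\min_{a\in A}s(w,a).$$

We say that $A$ *certifies* $w$ if $\tau_A(w)\le1$. The *floored* weight vector $F_A(w)$ has components

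$$F_A(w)_i=\max\{w_i/\tau,\ 1\},\qquad\text{where }\tau=\max\{1,\tau_A(w)\}. \tag{9}$$

In the original units, and up to scale, flooring replaces each $\lambda_i$ by

$$\max\Big\{\lambda_i,\ \frac{\alpha_A}{q_i-\varepsilon_i}\Big\}, \tag{10}$$

where $\alpha_A$ is the least value of $\max_j\lambda_j(q_j-z_j)$ over the criterion vectors $z$ that correspond to $A$.

To say that a rule cannot be improved, we must specify its competitors.

**Definition 2.** A *sampling procedure* is a deterministic rule that receives $q$, $\varepsilon$ and $a^1,\dots,a^k$ and then works in *rounds*. In each round it submits finitely many weight vectors and receives a solution of (2) for each. It has no other access to the problem. It is *safe* if it receives only acceptable vectors, on every problem satisfying conditions 1 and 2 and however ties are broken.

We compare weight vectors in Hilbert's projective metric,

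$$\Delta(w,w')=\log\max_i(w_i/w_i')+\log\max_i(w_i'/w_i).$$

**Theorem 1.**

*(a) A sampling procedure is safe if and only if each weight vector it submits is certified by the vectors received before that round, including $a^1,\dots,a^k$.*

*(b) Let $A$ and $w$ be as in Definition 1. Then $F_A(w)$ belongs to $W$ and is certified by $A$, and every solution of (2) with these weights satisfies $z\ge\varepsilon$. Among the weight vectors certified by $A$, it minimizes the distance $\Delta$ to $w$. In particular, $F_A(w)=w$ when $w$ is certified.*

*Proof.* See the Appendix. □

A guarantee of this kind would be of little use if it confined the search to a small region. However, each probe enlarges $A$, and so may certify more weights. Fix $w\in W$ and a finite nonempty set $A_0\subset Y$ of acceptable vectors, such as $\{a^1,\dots,a^k\}$. In round $n+1$, the *flooring iteration* submits $F_{A_n}(w)$, possibly together with other certified weights, and adds the solutions to $A_n$ to form $A_{n+1}$. Write $\tau_n=\tau_{A_n}(w)$, and let $y^n\in A_n$ attain this value.

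**Theorem 2.** *The flooring iteration returns only acceptable vectors, and the following hold.*

*(a) If $0<\theta<1$, $y\in Y$ and $y\le\theta\mathbf 1$, then $\tau_n\le\max\{s(w,y),\ \theta^n\tau_0\}$ for all $n\ge0$.*

*(b) Let $y^\circ$ be nondominated, with $\mathbf 0<y^\circ<\mathbf 1$, smallest component $\eta$ and largest component $\theta$. If $w$ is its T-vertex weight vector, then $y^n=y^\circ$ for all $n\ge N$, where*

$$N=\lceil \log\eta/\log\theta\rceil. \tag{11}$$

*(c) Suppose that (1) is convex and some $\hat y\in Y$ satisfies $\hat y<\mathbf 1$. If $y^\circ$ is nondominated, $\mathbf 0<y^\circ\le\mathbf 1$, and $w$ is its T-vertex weight vector, then $y^n\to y^\circ$.*

*(d) Let $k\ge3$ and $0<\eta\le\theta<1$. There is a problem in which $y^\circ=(\eta,\dots,\eta,\theta)$ is nondominated and no safe sampling procedure receives $y^\circ$ in fewer than $N$ rounds, however many probes it makes per round.*

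*Proof.* See the Appendix. □

MICA fixes all its weights once the auxiliary programs are solved, so it uses one round. By (d), when $k\ge3$ no safe procedure with a bounded number of rounds can reach all nondominated vectors between the two levels on every problem.

For an overall view of the region, the work done for different weights can be shared. Fix $0<\theta<1$ and an integer $M\ge1$. A *target* is a vector in $\{\theta,\theta^2,\dots,\theta^M\}^k$. A vector $y$ *meets* a target $u$ if $y\le u$, and $u$ is *attainable* if some $y\in Y$ meets it. Consider the grid of weights

$$w=(\theta^{-m_1},\dots,\theta^{-m_k}),\qquad m\in\{0,\dots,M-1\}^k,\quad\min_im_i=0. \tag{12}$$

In round $n=1,\dots,M$, the *sweep* submits those weights (12) that have $\max_im_i=n-1$ and are certified by the vectors already received.

**Theorem 3.**

*(a) The sweep is safe, makes at most $kM^{k-1}$ probes in $M$ rounds, and meets every attainable target. Consequently, for each $y\in Y$ with $y\le\theta\mathbf 1$, it returns some $\bar y$ with $\bar y_i\le\max\{y_i/\theta,\ \theta^M\}$ for all $i$.*

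*(b) A sampling procedure that meets every attainable target needs at least $M^{k-1}/k$ probes on some convex problem, even if it is not safe. If it is safe and $k\ge3$, it needs at least $M$ rounds on some problem.*

*Proof.* See the Appendix. □

For fixed $k$, then, avoiding violations does not increase the order of the number of probes.

When the problem is known to be convex, more weights can be trusted in the first round, and we can say exactly which. Let $A=\{a^1,\dots,a^k\}$ consist of acceptable vectors satisfying the nondegeneracy condition

$$a^r_r<a^t_r\qquad\text{for all }t\ne r. \tag{13}$$

Let $\mathcal C$ be the class of convex problems in which $a^r$ is the unique solution of $P_r$ for each $r$. Put $B_r=\{r\}\cup\{i\mid a^r_i=1\}$.

**Theorem 4.** *Under (13), a vector $w\in W$ yields only acceptable solutions on every problem in $\mathcal C$ if and only if at least one of the following holds:*

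*(i) $s(w,a)\le1$ for some $a\in\operatorname{conv}A$;*

*(ii) for some $r$, $w_ia^r_i=s(w,a^r)$ for all $i\in B_r$.*

*If both fail, a violation occurs on a linear problem in $\mathcal C$. Condition (i) is sufficient on every convex problem, even without (13) or uniqueness.*

*Proof.* See the Appendix. □

The theorem of Luque et al. (2010) is a special case. Indeed, for the weights defined by (8), the vector $a=\sum_r\beta_ra^r$ satisfies $a\le d$, and hence $s(w,a)\le\max_id_i\le1$.

Our last result measures what happens when those weights are used without convexity.

**Theorem 5.** *Let $w$ be the T-vertex weight vector of (8), and let $A=\{a^1,\dots,a^k\}$. Then $\tau_A(w)\le k-1$, and every solution $\bar z$ of (2) satisfies*

$$\bar z_i\ge\varepsilon_i-(k-2)(q_i-\varepsilon_i)\qquad(i=1,\dots,k). \tag{14}$$

*For each $k\ge3$, the constant $k-2$ cannot be reduced, even for problems with $k+1$ criterion vectors and with $\beta>\mathbf 0$.*

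*Proof.* See the Appendix. □

For $k=2$, MICA's weights are therefore always certified, and (14) is the theorem of Luque (2015).

## 5 Weight Flooring Algorithm

The DM is asked for the same information as in MICA.

**Step 1. Initialization.** Choose the number $P$ of solutions to display, an oversampling factor $\rho$, and a number $R$ of rounds per iteration.

**Step 2. Preference information.** Obtain vectors $\varepsilon<q$ from the DM.

**Step 3. Auxiliary programs.** Solve $P_1,\dots,P_k$. If $\varepsilon$ is infeasible, return to Step 2. Otherwise, let $A$ consist of their solutions and of any earlier solutions that respect $\varepsilon$.

**Step 4. Target weights.** Generate $\rho P$ dispersed positive weight vectors, with no further restriction.

**Step 5. Sampling.** Repeat $R$ times: floor each target weight vector by (10), solve (2) with the floored weights, and add the solutions to $A$.

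**Step 6. Presentation.** Filter $A$ and display up to $P$ well-separated members. Stop if the DM accepts one. Otherwise, return to Step 2.

By Theorem 1, every displayed solution respects $\varepsilon$, whatever the value of $R$. With $R=1$, the number of probes is the same as in MICA. Steps 4 and 5 may be replaced by the sweep when a guaranteed resolution is wanted.

## 6 Illustrative Examples

Both examples have $k=3$ and are written in the coordinates (4).

**A nonconvex problem.** Let $Y$ consist of the five vectors in Table 1. The first three solve the auxiliary programs. With $\beta=(\frac12,\frac12,0)$, MICA obtains $d=(0.25,0.25,1)$ and $w=(4,4,1)$. It returns $v$, which violates the third reservation level.

| Vector $y$ | $s(w,y)$ | $s(F_A(w),y)$ |
|---|---|---|
| $a^1=(0.1,\,0.4,\,1)$ | 1.6 | 1 |
| $a^2=(0.4,\,0.1,\,1)$ | 1.6 | 1 |
| $a^3=(1,\,1,\,0.1)$ | 4 | 2.5 |
| $v=(0.3,\,0.3,\,1.2)$ | **1.2** | 1.2 |
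| $\bar y=(0.35,\,0.35,\,0.9)$ | 1.4 | **0.9** |

Table 1: First-stage values before and after flooring, with $A=\{a^1,a^2,a^3\}$

Here $\tau_A(w)=1.6$, so $F_A(w)=(2.5,2.5,1)$. The floored weights return $\bar y$, which is the best acceptable vector for the original $w$.

**A convex problem.** Let $Y=\{y\in[0,2]^3\mid y_1y_2y_3\ge1/128\}$. Then $a^r$ has $1/128$ in position $r$ and ones elsewhere. Every $d$ in (8) satisfies $d_1+d_2>1\ge d_3$, and the corresponding solution is the multiple of $d$ whose components have product $1/128$. MICA's weights therefore never return the nondominated vector $y^\circ=(\frac18,\frac18,\frac12)$.

The T-vertex weight vector of $y^\circ$ is $w=(4,4,1)$. It satisfies neither condition of Theorem 4, so it cannot be trusted on the basis of convexity and the auxiliary solutions alone. The flooring iteration has $\tau_0=4$. It first submits $(1,1,1)$ and receives $2^{-7/3}\mathbf 1$. Now $\tau_1=2^{-1/3}<1$, so $w$ is certified and the second probe returns $y^\circ$. The bound (11) is $N=3$.

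## 7 Conclusions

For compact problems with any number of objectives, feasible reservation levels can be enforced through the Tchebycheff weights alone. Flooring produces exactly the weights for which this can be guaranteed, and its repetition reaches every nondominated vector strictly between the reservation and aspiration vectors. For the original weights, we have found the sharp bound on the violation, and we have placed the convex theorem within an exact characterization.

The results have limits. They require globally optimal solutions, which may be expensive for nonconvex problems. Vectors lying exactly on a reservation level are covered only in the convex case, and then as limits. The lower bounds concern the procedures of Definition 2, and do not apply to methods that alter the sampling program or exploit the structure of $X$. Computational comparison with such methods remains to be done.

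## Appendix

We repeatedly use the following fact. If $w\in W$ and $s(w,y)\le1$ for some $y\in Y$, then every solution $\bar y$ of (2) has $s(w,\bar y)\le1$, and so

$$\bar y_i\le1/w_i\le1\qquad(i=1,\dots,k). \tag{15}$$

### Proof of Theorem 1

(a) Sufficiency follows from (15).

For necessity, consider a run in which an uncertified $w$ is submitted, and take the first round in which this happens. Let $A$ be the set of vectors received before that round. By (15), they are all acceptable. Choose $\sigma$ with $1<\sigma<\tau_A(w)$, put $v_i=\sigma/w_i$, and let $Y'=A\cup\{v\}$. Since $\max_iv_i=\sigma>1$, the vector $v$ is unacceptable.

We claim that the same history can occur on $Y'$. Each $a^r$ still solves $P_r$, because $A\subset Y$ and $v$ is unacceptable. Let $w'$ be a weight vector from an earlier round, with answer $\bar y\in A$. This answer is lexicographically optimal within $A$. As $w'$ was certified,

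$$s(w',\bar y)\le1<\sigma\le s(w',v).$$

Thus $\bar y$ is also a solution on $Y'$, which proves the claim.

The procedure therefore submits $w$ in a run on $Y'$. Since $s(w,v)=\sigma<\tau_A(w)$, it receives $v$, and it is not safe.

(b) Let $\tau$ be as in (9), and choose $j$ with $w_j=1$. Then $F_A(w)_j=1$, so $F_A(w)\in W$. If $a\in A$ attains $\tau_A(w)$, then

$$s(F_A(w),a)\le\max\{s(w,a)/\tau,\ \max_ia_i\}\le1.$$

Hence $F_A(w)$ is certified, and (15) applies.

If $\tau=1$, then $F_A(w)=w$. Suppose that $\tau>1$. The ratios $w_i/F_A(w)_i=\min\{\tau,w_i\}$ lie in $[1,\tau]$, so $\Delta(w,F_A(w))\le\log\tau$. Now let $w'\in W$ be certified by some $a'\in A$. There is an $i$ with $w_ia_i'\ge\tau$, whereas $w_i'a_i'\le1$. Thus $w_i/w_i'\ge\tau$. Also $w_j'/w_j\ge1$. It follows that $\Delta(w,w')\ge\log\tau$. □

### Proof of Theorem 2

Acceptability follows from Theorem 1(b). The sequence $\tau_n$ is nonincreasing because the sets $A_n$ increase.

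(a) We first show that

$$\tau_{n+1}\le\max\{s(w,y),\ \theta\tau_n\}. \tag{16}$$

If $\tau_n\le1$, then $w$ itself is submitted, and $\tau_{n+1}\le s(w,y)$.

If $\tau_n>1$, the submitted vector is a positive multiple of $\hat w$, where $\hat w_i=\max\{w_i,\tau_n\}$. Let $c>0$ be the right-hand side of (16). Each product $\hat w_iy_i$ equals $w_iy_i$ or $\tau_ny_i$, so $s(\hat w,y)\le c$. The returned vector $\bar y$ therefore satisfies $\bar y_i\le c/\hat w_i\le c/w_i$ for all $i$. Hence $\tau_{n+1}\le s(w,\bar y)\le c$, proving (16).

We now use induction on $n$, the case $n=0$ being trivial. If $\tau_n\le s(w,y)$, the same holds for $\tau_{n+1}$. Otherwise $\tau_n\le\theta^n\tau_0$, and (16) gives the assertion for $n+1$.

(b) We have $s(w,y^\circ)=\theta$. Since $A_0$ is acceptable, $\tau_0\le\max_iw_i=\theta/\eta$. For $n\ge N$ we have $\theta^n\le\eta$, so (a) gives $\tau_n\le\theta$. By (6), $y^n\le y^\circ$. As $y^\circ$ is nondominated, $y^n=y^\circ$.

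(c) For $0<\mu<1$, property (7) provides $y_\mu\in Y$ with

$$y_\mu\le(1-\mu)y^\circ+\mu\hat y<\mathbf 1.$$

By (a), and since $s(w,\cdot)$ is monotone and convex,

$$\lim_n\tau_n\le\max\{(1-\mu)s(w,y^\circ)+\mu s(w,\hat y),\ 0\}.$$

Letting $\mu\to0$ gives $\lim_n\tau_n\le s(w,y^\circ)$. By (6), every limit point of $(y^n)$ is a vector of $Y$ that is at most $y^\circ$, and so equals $y^\circ$. Compactness of $Y$ gives convergence.

(d) By (11), $\theta^{N-1}>\eta$. Also $\|y^\circ\|_p\to\theta$ as $p\to\infty$. We may therefore fix a finite $p\ge1$ such that

$$c:=\|y^\circ\|_p<1\qquad\text{and}\qquad\kappa^{N-1}>\eta,\quad\text{where }\kappa:=\theta k^{-1/p}.$$

Let $a^r$ have $-1$ in position $r$ and ones elsewhere. Define

$$S=\{y\ge\mathbf 0\mid\|y\|_p=c\},\qquad Y=S\cup\{a^1,\dots,a^k\}.$$

Then $a^r$ is the unique solution of $P_r$. Every point of $S$, including $y^\circ$, is nondominated, because the $p$-norm is strictly increasing on the nonnegative orthant and each $a^r$ has a component $1>c$.

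Take $w\in W$ and put $d_i=1/w_i$, so that $1\le\|d\|_p\le k^{1/p}$. The vector $y(w)=c\,d/\|d\|_p$ lies in $S$, and

$$s(w,y(w))=c/\|d\|_p<1\le s(w,a^r)\qquad(r=1,\dots,k).$$

Any $y\in S$ with $s(w,y)\le c/\|d\|_p$ satisfies $y\le y(w)$, and hence equals $y(w)$. Thus $y(w)$ is the unique solution of (2). Since $c\ge\theta$, it satisfies $y(w)\ge\kappa d$.

By Theorem 1(a), a safe procedure submits $w$ only if a previously received vector $a$ satisfies $a\le d$. In that case $y(w)\ge\kappa a$.

Let $g(y)$ be the second smallest component of $y$, counted with multiplicity. This function is monotone and positively homogeneous, and $g(a^r)=1$ because $k\ge3$. By induction, every vector received in the first $n$ rounds has $g\ge\kappa^n$. But $g(y^\circ)=\eta<\kappa^{N-1}$, so $y^\circ$ is not received in the first $N-1$ rounds. □

### Proof of Theorem 3

(a) Safety follows from Theorem 1. The grid (12) has $M^k-(M-1)^k\le kM^{k-1}$ members, and each is submitted at most once.

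Put $\varphi(w)=\min_{y\in Y}s(w,y)$. We claim that every grid vector with $\varphi(w)\le\theta$ is submitted, and argue by induction on $\max_im_i$. If this maximum is $0$, then $w=\mathbf 1$, which is certified by $a^1$.

Otherwise, let $w'$ be the grid vector with exponents $m_i'=\max\{m_i-1,0\}$. Then $\theta w\le w'\le w$. Any $y$ with $s(w,y)\le\theta$ also has $s(w',y)\le\theta$, so $\varphi(w')\le\theta$. By induction, $w'$ was submitted in the preceding round. Its solution $y'$ satisfies

$$y_i'\le\theta/w_i'\le1/w_i\qquad(i=1,\dots,k).$$

Hence $y'$ certifies $w$, and the claim follows.

Let $u$ be an attainable target. Its T-vertex weight vector $w$ belongs to the grid, and (6) gives $\varphi(w)\le\max_ju_j\le\theta$. Thus $w$ is submitted, and by (6) its solution meets $u$.

Finally, let $y\in Y$ satisfy $y\le\theta\mathbf 1$. Round each $y_i$ up to the least member $u_i$ of $\{\theta,\dots,\theta^M\}$ with $u_i\ge y_i$. Then $u$ is attainable and $u_i\le\max\{y_i/\theta,\theta^M\}$.

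(b) There are $M^k$ targets, and the product of their components takes at most $kM$ values. Some value $c$ is therefore shared by at least $M^{k-1}/k$ targets. Consider the convex set

$$Y=\Big\{y\in[0,1]^k\ \Big|\ \prod_iy_i\ge c\Big\}.$$

Each of these targets belongs to $Y$ and is met by no other vector of $Y$. None is an auxiliary solution, since those have $k-1$ components equal to $1$. Each therefore requires its own probe.

For the bound on rounds, apply Theorem 2(d) with $\eta=\theta^M$, so that $N=M$. The vector $y^\circ$ is a target and, being nondominated, is met only by itself. □

### Proof of Theorem 4

*Sufficiency of (i).* By (7), some $y\in Y$ satisfies $y\le a$. Then $s(w,y)\le1$, and (15) applies.

*Sufficiency of (ii).* Let $\bar y$ solve (2). We show that $\bar y=a^r$. Since $s(w,\bar y)\le s(w,a^r)$, condition (ii) gives $\bar y_i\le a^r_i$ for $i\in B_r$. For $i\notin B_r$ we have $a^r_i<1$. Thus, for small $\mu\in(0,1)$, property (7) provides $y'\in Y$ with

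$$y'\le(1-\mu)a^r+\mu\bar y\le\mathbf 1. \tag{17}$$

The vector $y'$ is feasible for $P_r$, so

$$a^r_r\le y'_r\le(1-\mu)a^r_r+\mu\bar y_r\le a^r_r.$$

Hence $y'_r=\bar y_r=a^r_r$, and $s(w,\bar y)\ge w_ra^r_r=s(w,a^r)$. So $a^r$ is optimal in the first stage of (2), and the second stage gives $b\cdot\bar y\le b\cdot a^r$.

By (17), $b\cdot y'\le b\cdot a^r$ as well. Thus $y'$ solves $P_r$, and uniqueness gives $y'=a^r$. Now (17) yields $a^r\le\bar y$. Together with $b\cdot\bar y\le b\cdot a^r$ and $b>\mathbf 0$, this forces $\bar y=a^r$.

*Necessity.* Suppose that (i) and (ii) both fail. Then

$$\tau:=\min_{a\in\operatorname{conv}A}s(w,a)>1.$$

Let $\hat a$ attain the minimum, and put $p_i=\tau/w_i$, so that $\hat a\le p$. For $1<\sigma<\tau$, define

$$v=(\sigma/\tau)p,\qquad Y'=\operatorname{conv}(A\cup\{v\}).$$

The polytope $Y'$ defines a linear problem, and $v$ is unacceptable.

Any $y\in Y'$ can be written as $\mu v+(1-\mu)a$ with $a\in\operatorname{conv}A$ and $0\le\mu\le1$. Choosing $i$ with $w_ia_i\ge\tau$, we obtain

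$$s(w,y)\ge\mu\sigma+(1-\mu)\tau.$$

This exceeds $s(w,v)=\sigma$ unless $\mu=1$. Therefore $v$ is the unique solution of (2) on $Y'$.

It remains to show that, for $\sigma$ close to $\tau$, each $a^r$ is the unique solution of $P_r$ on $Y'$. By (13), $p_r\ge\hat a_r\ge a^r_r$. There are two cases.

If $p_r>a^r_r$, then $v_r>a^r_r$ for $\sigma$ close to $\tau$. By (13), $a^r$ is then the unique minimizer of $y_r$ on all of $Y'$.

If $p_r=a^r_r$, then (13) forces $\hat a=a^r$, and so $s(w,a^r)=\tau=w_ra^r_r$. Since (ii) fails, there is $j\ne r$ with $a^r_j=1$ and $w_j<\tau$, that is, $p_j>1$. By (13), we can choose $\gamma>0$ so small that the linear function $\ell(y)=y_r+\gamma y_j$ satisfies $\ell(a^t)>\ell(a^r)$ for all $t\ne r$. Moreover $\ell(p)>\ell(a^r)$, so $\ell(v)>\ell(a^r)$ for $\sigma$ close to $\tau$. Thus $a^r$ is the unique minimizer of $\ell$ on $Y'$. Any other vector $y\in Y'$ that is feasible for $P_r$ has $y_j\le1=a^r_j$ and $\ell(y)>\ell(a^r)$. It follows that $y_r>a^r_r$.

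A single $\sigma$ serves for all $r$, and the resulting problem belongs to $\mathcal C$. □

### Proof of Theorem 5

Choose $j$ with $d_j=\max_id_i\le1$. Then $w_j=1$, and $w_id_i=d_j$ for all $i$. Put $\tau=\min_rs(w,\tilde a^r)$, so that $\tau_A(w)\le\tau$.

If $\tau\le1$, then $\tau\le k-1$. Suppose that $\tau>1$. For each $r$ we have $w_j\tilde a^r_j\le1<\tau$, so $w_i\tilde a^r_i\ge\tau$ for some $i\ne j$. All $\tilde a^r_i$ are positive, and therefore

$$\tau\le\sum_r\beta_r\sum_{i\ne j}w_i\tilde a^r_i=\sum_{i\ne j}w_id_i=(k-1)d_j\le k-1.$$

Every solution of (2) thus satisfies $\bar y_i\le(k-1)/w_i\le k-1$. By (4), this is (14).

For sharpness, let $k\ge3$, $1<c<k-1$ and $0<\eta<\frac12$. Let $\pi$ be a permutation of $\{1,\dots,k-1\}$ with no fixed point. Put $a^k=(1,\dots,1,\eta)$ and, for $r<k$,

$$a^r_i=\begin{cases}\eta&\text{if } i=r,\\ 1&\text{if } i=\pi(r)\text{ or }i=k,\\ 2\eta&\text{otherwise.}\end{cases}$$

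These vectors are positive and acceptable, and they satisfy (13). On $A=\{a^1,\dots,a^k\}$, therefore, $a^r$ is the unique solution of $P_r$ and $\tilde a^r=a^r$.

Take $\beta_k=\eta$, and $\beta_r=(1-\eta)/(k-1)$ for $r<k$. As $\eta\to0$,

$$d\to\Big(\frac1{k-1},\dots,\frac1{k-1},1\Big),\qquad w\to(k-1,\dots,k-1,1).$$

Each $a^r$ has a $1$ among its first $k-1$ components, so $\tau_A(w)\to k-1$. Fix $\eta$ with $\tau_A(w)>c$, put $v_i=c/w_i$, and let $Y=A\cup\{v\}$.

As $v$ is unacceptable, the auxiliary solutions, and hence $w$, are unchanged. Since $s(w,v)=c<\tau_A(w)$, the unique solution of (2) is $v$. Its largest component is $c$, which may be taken arbitrarily close to $k-1$. □
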